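\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Cx}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Ham}{\mathcal H}
\newcommand{\J}{\mathcal J}
\newcommand{\Ric}{\mathcal R}
\newcommand{\h}{{\mathsf H}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\title{Structured backward errors for spectral zeros of port-Hamiltonian systems, with and without a passivity margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

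\begin{document}
\maketitle

\begin{abstract}
Given a port-Hamiltonian system and a list of approximations to all its spectral zeros, we ask whether the list is exact for a nearby passive system. We do not assume that the list comes from a structured perturbation. We treat complex descriptor systems of order $n$ with $E>0$, $D+D^\h>0$ and stability radius $\rho>0$, in normalized coordinates. Suppose that the list has the symmetry and the even multiplicities on the imaginary axis that passivity requires, and that it passes an explicit singular value test at a level $\eps$ below a fixed power of $\rho/(2n)$. We show that it is then exact for a passive system at distance at most $\eps^\alpha$, where $\alpha>0$ is an absolute constant. The test is also necessary, and the spectral zeros may be multiple, defective or purely imaginary. If there is a passivity margin, and constants may depend on it, then the nearby system can be chosen port-Hamiltonian and the exponent is $1/2$ up to a logarithm, which is optimal. Without a margin the port-Hamiltonian form cannot be kept: for odd $n$, a perturbation of size $4^{-n}$ that preserves strict passivity can have a port-Hamiltonian backward error of order at least $n^{-2}$.
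\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns backward errors for the eigenvalues that are computed when one tests the passivity of a descriptor system
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $E,A\in\Cx^{n\times n}$, $B,C^\h\in\Cx^{n\times m}$ and $D\in\Cx^{m\times m}$. We assume throughout that $E=E^\h>0$ and $D+D^\h>0$. All perturbations are complex, and eigenvalues are counted with their algebraic multiplicities.

The Euclidean and spectral norms are denoted by $\|\cdot\|$, singular values by $\sigma_1\ge\dots\ge\sigma_n$, and the adjugate by $\adj$. We put
\[
\chi_M(s):=\det(sI-M),\qquad f^\sim(s):=f(-\bar s)^\h,\qquad
\rho(M):=\min_{\omega\in\mathbb R}\sigma_{\min}(\imath\omega I-M).
\]
A matrix is \emph{stable} if its eigenvalues have negative real parts, and $\rho(M)$ is then its stability radius. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

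\subsection{Passivity and port-Hamiltonian systems}

By changing state and port coordinates and rescaling time we can achieve
\begin{equation}\label{normal}
E=I,\qquad D+D^\h=I,\qquad \|A\|,\|B\|,\|C\|\le1 .
\end{equation}
We call such a system \emph{normalized}. The \emph{distance} from it to another system is the largest norm of a difference of corresponding coefficients, in these coordinates. Its Popov function is
\[
\Phi(s):=I+C(sI-A)^{-1}B-B^\h(sI+A^\h)^{-1}C^\h .
\]

\begin{definition}
A system with $E=I$ and $D+D^\h=I$ is called \emph{passive} if $A$ is stable and $\Phi(\imath\omega)\ge0$ for all real $\omega$, and \emph{strictly passive} if in addition $\Phi(\imath\omega)>0$. The system \eqref{sys} is \emph{port-Hamiltonian (pH)} if
\[
\mathcal W:=\frac12\bmat{-A-A^\h&C^\h-B\\C-B^\h&D+D^\h}\ge0 .
\]
\end{definition}

A normalized pH system with $\rho(A)>0$ is passive. Passivity is invariant under state space similarity, while the pH property is not.

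\subsection{Spectral zeros}

The \emph{spectral zeros} of \eqref{sys} are the finite eigenvalues of the even pencil
\begin{equation}\label{even}
s\bmat{0&E&0\\-E&0&0\\0&0&0}-\bmat{0&A&B\\A^\h&0&C^\h\\B^\h&C&D+D^\h}.
\end{equation}
If $E=I$ and $D+D^\h=I$, then they are the eigenvalues of
\begin{equation}\label{ham}
\Ham=\Ham(A,B,C):=\bmat{A&0\\0&-A^\h}-\Xi\Xi^\h\J,\qquad
\Xi:=\bmat{B\\C^\h},\quad \J:=\bmat{0&-I\\I&0},
\end{equation}
and $\chi_\Ham(s)=\det(sI-A)\det(sI+A^\h)\det\Phi(s)$. A matrix $H$ is \emph{Hamiltonian} if $\J H$ is Hermitian, and $S$ is \emph{symplectic} if $S^\h\J S=\J$. The matrix $\Ham$ is Hamiltonian, and its Hamiltonian perturbations correspond to even perturbations of \eqref{even} of the same norm. For a passive system we call $\rho(\Ham)$ the \emph{passivity margin}.

We encode a list of $2n$ numbers by the monic polynomial $p$ with these roots. We call $p$ \emph{symmetric} if $p^\sim=p$, and \emph{admissible} if in addition its purely imaginary roots have even multiplicity. For every passive system $\chi_\Ham$ is admissible.

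\subsection{Backward error analysis}

Mehrmann and Van Dooren \cite{MehV21} asked whether a computed eigenstructure of \eqref{even} belongs to a pH system, and how near that system is. They start from a small \emph{even} perturbation that is known to produce the eigenstructure. By a congruence they restore the zero blocks and the property $E=E^\h>0$, with a growth factor that they relate to the stability radius. They do not enforce $\mathcal W\ge0$. Two questions remain.
\begin{enumerate}
\item Given only the list of eigenvalues, how can one tell whether it belongs to a nearby passive system?
\item If it does, can that system be chosen port-Hamiltonian?
\end{enumerate}
Structured backward errors of a single eigenvalue are studied in \cite{BorKMS14,MehMS18}, but they do not control a whole list. For several eigenvalues there are singular value formulas for unstructured perturbations, valid under qualification conditions \cite{KreMNT14}, and bounds that involve approximate eigenvectors \cite{GnaR24}; see also the survey \cite{NofP26}.

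Symmetry and a small unstructured backward error do not suffice for general Hamiltonian matrices. For $H=\J\in\Cx^{4\times4}$, the list $\pm\eps\pm\imath$ has unstructured backward error at most $\eps$. But $\J H=-I$, so every Hamiltonian matrix at distance less than $1$ from $H$ has a purely imaginary spectrum.

\subsection{A pointwise test}

Let $\Sp$ be the unit sphere of $\Cx^2$. We identify an $n\times n$ pencil $sE-A$ with $L(z)=z_1E-z_2A$ and set $\|L\|:=\max_{z\in\Sp}\|L(z)\|$. Polynomials of degree at most $n$ are identified with binary forms of degree $n$. For $M\in\Cx^{n\times n}$ let
\[
\pi_\eps(M):=\prod_{j=1}^n(\sigma_j(M)+\eps).
\]

\begin{definition}
We denote by $\nu(L,p)$ the smallest $\eps\ge0$ such that
\begin{equation}\label{test}
|p(z)-\det L(z)|\le\pi_\eps(L(z))-\pi_0(L(z))\quad\text{for all }z\in\Sp .
\end{equation}
For a matrix $H$ we write $\nu(H,p):=\nu(sI-H,p)$.
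\end{definition}

At each point the test needs only singular values. It comes from part (a) of the following lemma, cf.\ \cite{IpsR08}.

\begin{lemma}\label{lem:det}
Let $M,\Delta\in\Cx^{n\times n}$, $\delta=\|\Delta\|$ and $\sigma_j=\sigma_j(M)$. Then
\begin{enumerate}
\item[\rm(a)] $|\det(M+\Delta)-\det M|\le\pi_\delta(M)-\pi_0(M)$, and $\pi_\eps(M)=\max_{\|Y\|\le\eps}|\det(M+Y)|$;
\item[\rm(b)] $\eps\prod_{j<n}(\sigma_j+\eps)\le\pi_\eps(M)-\pi_0(M)\le n\eps\prod_{j<n}(\sigma_j+\eps)$;
\item[\rm(c)] $|\det(M+\Delta)-\det M|\le3n\delta\,(\|\adj M\|+\|\adj(M+\Delta)\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $M=\diag(\sigma_j)$ and expand in principal minors of $\Delta$. The maximum is attained at $Y=\eps I$. In (b) the lower bound is immediate, and the upper bound follows by differentiating in $\eps$. If $\sigma_n\ge n\delta$, then (c) follows from (a) and (b). Otherwise $|\det M|\le n\delta\|\adj M\|$ and $|\det(M+\Delta)|\le(n+1)\delta\|\adj(M+\Delta)\|$.
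\end{proof}

By (a), $\nu(\Ham,p)\le\|\Delta\|$ whenever $p=\chi_{\Ham+\Delta}$, whether or not $\Delta$ is structured. In particular, $\nu(\Ham,p)\lesssim\eta$ if $p$ belongs to a system at distance $\eta\ll1$. Our main result, Theorem~\ref{thm:main}, is a converse that needs no passivity margin. For a normalized pH system, every admissible $p$ with $\nu(\Ham,p)\le\eps\le(\rho(A)/2n)^\beta$ belongs to a passive system at distance at most $\eps^\alpha$. Here $\alpha$ and $\beta$ are absolute constants, although the eigenvalues themselves can move by the order of $\eps^{1/(2n)}$. The answer to the second question is positive when $\eps$ is also small relative to the passivity margin (Theorem~\ref{thm:margin}), and negative in general (Theorem~\ref{thm:counter}).

In Section~\ref{sec:det} we construct unstructured perturbations with a prescribed determinant. Section~\ref{sec:struct} uses this construction on two different scales to restore the structure. Section~\ref{sec:ex} contains the lower bounds, and Section~\ref{sec:concl} lists what remains open.

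\section{Perturbations that realize a prescribed determinant}\label{sec:det}

We write the pencil in bordered form and adjust its last row and column. The residues of the Schur complement are bilinear in these two vectors, so we need to solve bilinear equations without a controllability or separation hypothesis.

Several ingredients have precedents. Gaussian regularization of the spectrum is analyzed in \cite{BanKMS21}. The commuting functions in Lemma~\ref{lem:res} are those of the Gelfand--Zeitlin system \cite{KosW06}. Solving bilinear equations at a square-root cost is the idea of Brown's factorization technique \cite{Bro78}, and our proof uses an extremal argument in the manner of Ahlfors \cite{Ahl38}. An arithmetic analogue of the square-root law, with a lower bound related to that in Section~\ref{sec:sharp}, is the lifting theorem of Kamber and Varj\'u \cite{KamV23}.

\subsection{Moving the residues}

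\begin{lemma}\label{lem:res}
Let $M\in\Cx^{k\times k}$, and let $x_j,y_j\in\Cx^k$, $j=1,\dots,k$, be unit vectors with $y_i^\tp Mx_j=e_j\delta_{ij}$ and $e_j\ne0$. For $\xi=(\xi',\xi'')\in\Cx^{2k}$ put
\[
a_j(\xi)=a_j^0+y_j^\tp\xi',\qquad b_j(\xi)=b_j^0+x_j^\tp\xi'',\qquad m_j=a_jb_j/e_j,
\]
where $|a_j^0|,|b_j^0|\ge\tau>0$. Given $d_1,\dots,d_k\in\Cx$, let
\[
\ell=1+2\log(1+1/\tau),\qquad r_j=(8\ell\,\|M\|\,|d_j|)^{1/2}.
\]
If $\sum_jr_j<1$, then there is a $\xi$ with $\|\xi\|\le\sum_jr_j$ and $m_j(\xi)=m_j(0)+d_j$ for all $j$.
\end{lemma}
\begin{proof}
By compactness we may assume that all target values $m_j(0)+d_j$ are nonzero. We change one $m_j$ at a time. Suppose that at $\xi_0$ the $m_i$ with $i<j$ have their target values, the others have their initial values, and $\|\xi_0\|\le\sum_{i<j}r_i$. We may assume $r:=r_j>0$. The $a_i,b_i$ are affine coordinates on $\Cx^{2k}$, so
\[
V:=\{\xi:\ m_i(\xi)=m_i(\xi_0)\text{ for all }i\ne j\}
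\]
is a closed complex submanifold. Let $g=m_j-m_j(0)-d_j$. It suffices to show that $g$ has a zero in $V_r:=V\cap\{\|\xi-\xi_0\|\le r\}$.

We first bound a Jacobian from below. Identify linear forms on $\Cx^{2k}$ with their coefficient vectors, and set $\{\zeta,\varrho\}=\zeta'^\tp M\varrho''-\varrho'^\tp M\zeta''$. This bracket is skew-symmetric, so $|\{\zeta,\varrho\}|\le\|M\|\,\|\zeta\wedge\varrho\|$. We have $\{da_j,db_j\}=e_j$. The forms $dm_i$, $i\ne j$, have zero bracket with each other and with $da_j$ and $db_j$. Subtracting from $da_j$ and $db_j$ their orthogonal projections onto the span of these forms therefore does not change their bracket. Hence, on every tangent space $\mathcal T$ of $V$,
\begin{equation}\label{jac}
\|da_j\wedge db_j\|_{\mathcal T}\ge|e_j|/\|M\| .
\end{equation}

Suppose that $g$ has no zero in $V_r$. Let $\varkappa=1+1/\tau$. On the unit ball we have $|a_j|\le\varkappa|a_j^0|$ and $|b_j|\le\varkappa|b_j^0|$. Since $m_j(\xi_0)=m_j(0)$, it follows that $|a_j(\xi_0)|\ge|a_j^0|/\varkappa$. Thus
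\[
h:=1+\log\bigl(\varkappa|a_j^0|/|a_j|\bigr)
\]
satisfies $1\le h\le\infty$ on $V_r$ and $h(\xi_0)\le\ell$. Define $\lambda>0$ by $\lambda^3=60\|M\|^2r^2$, and minimize
\[
\|\xi-\xi_0\|^2+\psi,\qquad \psi:=\lambda(|g|h)^{2/3}=\lambda e^{2\phi/3},\qquad\phi:=\log|g|+\log h,
\]
over $V_r$. The value at $\xi_0$ is at most $\lambda(|d_j|\ell)^{2/3}=(60/64)^{1/3}r^2<r^2$. So the minimum is attained at an interior point where $a_j\ne0$. Let $\mathcal T$ be the tangent space there.

The first order condition gives $\frac23\psi\|\partial\phi\|_{\mathcal T}\le r$. The Laplacian along every holomorphic curve in $V$ through this point is nonnegative. Since $\log|g|$ and $h$ are pluriharmonic, this gives
\[
1-\tfrac23\psi\,|\partial h(t)|^2/h^2\ge0\quad\text{for all unit }t\in\mathcal T\text{ with }\partial\phi(t)=0 .
\]
Together these inequalities yield
\[
\|\partial h\wedge\partial\phi\|_{\mathcal T}\le hr\Bigl(\frac3{2\psi}\Bigr)^{3/2}=\frac r{|g|}\Bigl(\frac3{2\lambda}\Bigr)^{3/2}.
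\]
On the other hand, $\partial h\wedge\partial\phi=-da_j\wedge db_j/(4e_jg)$. With \eqref{jac} we obtain $\lambda^3\le54\|M\|^2r^2$, a contradiction.
\end{proof}

\subsection{A random bordering}\label{sec:border}

Let $n\ge2$, $\|L\|\le1$ and $0<\eps\le c_0n^{-7}$, where $c_0$ is a small absolute constant. Put $\gamma=\sqrt n\,\eps$ and $\Lambda=\log(1/\eps)$. Let $G_1,G_2\in\Cx^{n\times n}$ and $\bb,\cc\in\Cx^n$ have independent standard complex Gaussian entries, and define
\[
\tilde L(z)=L(z)+\gamma(z_1G_1+z_2G_2),\qquad N=\adj\tilde L,\qquad f=\cc^\h N\bb .
\]
Choose unitary matrices $U,V$, depending only on $\bb$ and $\cc$, with equal determinants and with last columns $\bb/\|\bb\|$ and $\cc/\|\cc\|$. Then
\begin{equation}\label{border}
U^\h\tilde LV=\bmat{L_0&v\\u^\tp&r},\qquad f_0:=\det L_0=\frac f{\|\bb\|\,\|\cc\|}.
\end{equation}
Almost surely $f_0$ has $n-1$ simple zeros $\zeta_j\in\Sp$, counted up to phase. Let $x_j,y_j$ be unit vectors with $L_0(\zeta_j)x_j=0$ and $y_j^\tp L_0(\zeta_j)=0$. We use the weight
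\[
w(z)^2:=\prod_{j<n}\bigl(\sigma_j(L(z))^2+\gamma^2\bigr)+\|N(z)\|^2 .
\]
Since $(\sigma+\eps)^2\le(1+1/n)(\sigma^2+\gamma^2)$, we have
\begin{equation}\label{weight}
\prod_{j<n}\bigl(\sigma_j(L(z))+\eps\bigr)\le2w(z).
\end{equation}
We also need the standard estimate, for fixed $M$ and Gaussian $G$ of order at most $n$,
\begin{equation}\label{smin}
\mathbb P\bigl(\sigma_{\min}(M+\gamma G)\le t\bigr)\le n^2t^2/\gamma^2 .
\end{equation}
It holds because in this event some row is within $\sqrt n\,t$ of the span of the others.

\begin{lemma}\label{lem:rand}
For each $z\in\Sp$ and $t>0$,
\[
\mathbb P\bigl(|f(z)|\le t\,w(z)\bigr)\lesssim t^2\Lambda,\qquad\text{and}\qquad
\Ex\sum_j\frac{w(\zeta_j)^2}{\|\nabla f(\zeta_j)\|^2}\lesssim\Lambda .
\]
\end{lemma}
\begin{proof}
We first show that, for fixed $z$,
\begin{equation}\label{key}
\Ex\bigl[w(z)^2/\|N(z)\bb\|^2\bigr]\lesssim\Lambda .
\end{equation}
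For a positive definite matrix $P$ and $\tau=1/\cond P$ we have
\begin{equation}\label{quad}
\Ex\frac{\|P\|}{\bb^\h P\bb}\le\Ex\frac1{|\bb_1|^2+\tau|\bb_2|^2}=\int_0^\infty\frac{dt}{(1+t)(1+\tau t)}\le1+\log\cond P .
\end{equation}
Take $P=N(z)^\h N(z)$. By \eqref{smin}, $\Ex\log\cond\tilde L(z)\lesssim\Lambda$, and this bounds the contribution of the second term of $w^2$.

For the first term, fix $\bb$. Let $Q$ and $\tilde Q$ consist of the first $n-1$ rows of $U^\h L(z)$ and $U^\h\tilde L(z)$. By the Cauchy--Binet formula, $\|N(z)\bb\|^2=\|\bb\|^2\det(\tilde Q\tilde Q^\h)$. We write the inverse determinant as a Gaussian integral over $\Cx^{n-1}$ and substitute $y=x(1+\gamma^2\|x\|^2)^{-1/2}$, which has Jacobian $(1+\gamma^2\|x\|^2)^{-n}$. This gives
\begin{align*}
\Ex\frac1{\det(\tilde Q\tilde Q^\h)}
&=\pi^{1-n}\int(1+\gamma^2\|x\|^2)^{-n}\exp\Bigl(-\frac{\|x^\h Q\|^2}{1+\gamma^2\|x\|^2}\Bigr)dx\\
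&=\pi^{1-n}\int_{\|y\|<1/\gamma}e^{-\|y^\h Q\|^2}dy\ \le\ \frac e{\det(QQ^\h+\gamma^2I)} .
\end{align*}
Now $\|\bb\|^2\det(QQ^\h+\gamma^2I)=\bb^\h P\bb$ with $P=\adj(L(z)L(z)^\h+\gamma^2I)$. The norm of this $P$ is the first term of $w^2$, and $\cond P\le1+\gamma^{-2}$. So \eqref{quad} proves \eqref{key}.

Given $G_1,G_2,\bb$, the weight $w$ is fixed and $f(z)$ is a centered complex Gaussian variable. Its variance $\|N(z)\bb\|^2$ is almost surely positive for all $z$. The first assertion follows from \eqref{key}. For the second we use the weighted Kac--Rice formula \cite[Ch.~6]{AzaW09}. The factor $\|\nabla f\|^{-2}$ cancels the Jacobian, so
\[
\Ex_{\cc}\sum_j\frac{w(\zeta_j)^2}{\|\nabla f(\zeta_j)\|^2}=\int_\Sp\frac{w(z)^2}{\|N(z)\bb\|^2}\,d\sigma(z),
\]
where $\sigma$ is the uniform probability measure. Apply \eqref{key} again.
\end{proof}

\subsection{The square-root bound}

\begin{theorem}\label{thm:det}
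There is an absolute constant $c_0>0$ with the following property. Let $L$ be an $n\times n$ pencil, regular or singular, with $\|L\|\le1$. Let $0<\eps\le c_0n^{-7}$, and let $p$ be a polynomial of degree at most $n$ with $\nu(L,p)\le\eps$. Then there is a pencil $L'$ with
\[
\det L'=p,\qquad\|L'-L\|\lesssim n^3\sqrt\eps\,\log(1/\eps).
\]
Likewise, if $\|H\|\le10$, $p$ is monic of degree $n$ and $\nu(H,p)\le\eps$, then $p=\chi_{H'}$ for a matrix $H'$ with $\|H'-H\|\lesssim n^3\sqrt\eps\log(1/\eps)$.
\end{theorem}
\begin{proof}
The case $n=1$ is trivial. For $n\ge2$ we use the construction of Section~\ref{sec:border}. Choose independently a uniformly random orthonormal basis $\zeta_\infty,\zeta_0$ of $\Cx^2$, and use the affine coordinate $s$ given by $z=s\zeta_\infty+\zeta_0$. Let $\mu_j$ be the coordinate of the zero $\zeta_j$, and put
\[
\langle\mu\rangle=(1+|\mu|^2)^{1/2},\qquad \omega_j=w(\zeta_j)/\|\nabla f_0(\zeta_j)\|,\qquad M=L_0(\zeta_\infty).
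\]
With suitable absolute constants, each of the following events has probability at least $0.9$:
\begin{enumerate}
\item $\|\tilde L-L\|\lesssim n\eps$ and $\|\bb\|\,\|\cc\|\lesssim n$;
\item $\sum_j\omega_j^2\lesssim n^2\Lambda$;
\item $w(z)\lesssim n\sqrt\Lambda\,|f_0(z)|$ for $z=\zeta_0,\zeta_\infty$;
\item $\|M^{-1}v(\zeta_\infty)\|+\|u(\zeta_\infty)^\tp M^{-1}\|\lesssim\sqrt n$;
\item $|y_j^\tp v(\zeta_j)|\gtrsim\eps$ and $|u(\zeta_j)^\tp x_j|\gtrsim\eps$ for all $j$;
\item $\sum_j\sqrt{\omega_j}\,\langle\mu_j\rangle^{3/2}(1+|\mu_j|^{-1/2})\lesssim\sum_j\sqrt{\omega_j}$.
\end{enumerate}
The first is standard, and the next two follow from Lemma~\ref{lem:rand}. For the fourth, the last column of the adjugate of \eqref{border} gives $\|L_0^{-1}v\|\le\|\cc\|\,\|N\bb\|/|\cc^\h N\bb|$, and similarly for the last row. For the fifth, given $\bb,\cc,L_0$, each of the $2(n-1)$ quantities is Gaussian with variance $n\eps^2$. For the sixth, each $\mu_j$ is uniform on the Riemann sphere, where $\langle\mu\rangle^{3/2}(1+|\mu|^{-1/2})$ is integrable. Fix an outcome in all six events. Then $\|\tilde L\|\le2$.

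Let $q=p-\det\tilde L$. By \eqref{test}, Lemma~\ref{lem:det}(b),(c) and \eqref{weight}, we have $|q|\lesssim n^2\eps\,w$ on $\Sp$. Expand
\[
\frac{q(s)}{f_0(s)}=q_1s+q_0-\sum_j\frac{d_j}{s-\mu_j}.
\]
Homogeneity and Euler's identity give $|f_0'(\mu_j)|=\langle\mu_j\rangle^{n-3}\|\nabla f_0(\zeta_j)\|$. Hence $|d_j|\lesssim n^2\eps\,\omega_j\langle\mu_j\rangle^3$. Events 2 and 6 and H\"older's inequality yield
\begin{equation}\label{dsum}
\sum_j|d_j|^{1/2}(1+|\mu_j|^{-1/2})\lesssim n^{9/4}\eps^{1/2}\Lambda^{1/4}.
\end{equation}
Evaluating at $s=\infty$ and $s=0$, and using event 3 and \eqref{dsum}, we obtain $|q_1|+|q_0|\lesssim n^{9/2}\eps\sqrt\Lambda$.

We have $y_i^\tp Mx_j=e_j\delta_{ij}$ with $e_j\neq0$, and $L_0(s)^{-1}=\sum_jx_jy_j^\tp/(e_j(s-\mu_j))$. For constant vectors $\xi',\xi''$, the function
\[
\Theta(s)=(u(s)+\xi'')^\tp L_0(s)^{-1}(v(s)+\xi')-u(s)^\tp L_0(s)^{-1}v(s)
\]
therefore has the residue $m_j(\xi)-m_j(0)$ at $\mu_j$, in the notation of Lemma~\ref{lem:res} with $a_j^0=y_j^\tp v(\mu_j)$ and $b_j^0=u(\mu_j)^\tp x_j$. By event 5 we may take $\tau\gtrsim\eps$, so $\ell\lesssim\Lambda$. By \eqref{dsum}, $\sum_jr_j\lesssim n^{9/4}\eps^{1/2}\Lambda^{3/4}$, which is less than $1$ when $c_0$ is small. The lemma provides $\xi$, with norm at most this sum, for which the residues equal $d_j$. By event 4,
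\[
|\Theta(\infty)|=|\xi''^\tp M^{-1}v(\zeta_\infty)+u(\zeta_\infty)^\tp M^{-1}\xi'|\lesssim\sqrt n\,\|\xi\| .
\]
Define $L'$ by
\[
U^\h L'V=\bmat{L_0&v+\xi'\\(u+\xi'')^\tp&r+q_1s+q_0+\Theta(\infty)}.
\]
Taking Schur complements gives
\[
(\det L'-\det\tilde L)/f_0=q_1s+q_0+\Theta(\infty)-\Theta=q/f_0 .
\]
Thus $\det L'=p$, and the estimates above give the bound on $\|L'-L\|$.

For the last assertion, apply this to $(sI-H)/11$ and rescale. We obtain a pencil $sE'-A'$ with determinant $p$. Then $\det E'=1$, and $\|E'-I\|\le1/2$ when $c_0$ is small. Take $H'=E'^{-1}A'$.
\end{proof}

\subsection{An isospectral regularization}

The construction leaves the regularized block $L_0$ untouched. It is therefore useful even when the determinant is not to be changed. For a matrix $T$ we write $T[z]:=z_1I-z_2T$.

\begin{lemma}\label{lem:reg}
Let $T\in\Cx^{n\times n}$, $\|T\|\le3$ and $0<\theta\le\eps\le c_0n^{-7}$. There are a matrix $T'$ and a unit vector $c$ such that $\chi_{T'}=\chi_T$, $\|T'-T\|\lesssim n^3\sqrt\eps\log(1/\eps)$, and
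\begin{enumerate}
\item[\rm(i)] $\|(\imath\omega I-T')x\|\ge\eps^3\|x\|$ for all $x\perp c$ and all real $\omega$;
\item[\rm(ii)] $\pi_{\theta^4}(T[z])\le\pi_{8\theta}(T'[z])$ for all $z\in\Sp$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $n=1$ take $T'=T$. Otherwise run the preceding proof for $L=(sI-T)/4$ and $p=\det L$, with two more events.

The first is that $\sigma_{\min}(L_0(z))\ge3\eps^3$ on an $\eps^3$-net of the circle $z=(\imath\cos t,\sin t)$. By \eqref{smin} it fails with probability $O(n\eps)$. The second is that $|f_0(z')|\ge\theta^2w(z')$ at $O(\theta^{-2})$ points $z'$ that form, up to phases, a $\theta/2$-net of $\Sp$. By Lemma~\ref{lem:rand}, the probability that it fails while event 1 holds is $O(n^2\theta^2\Lambda)$. So all eight events occur together with positive probability.

Write $4L'=E'(sI-T')$, where $\det E'=1$ and $\|E'^{\pm1}\|\le2$, and put $c=\cc/\|\cc\|$. Since $\|L_0\|\le2$, we have $\sigma_{\min}(L_0)\ge\eps^3$ on the whole circle, which gives (i).

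For (ii), let $z'$ be a net point next to $z$. Lemma~\ref{lem:det}, \eqref{weight} and the interlacing of singular values give
\begin{align*}
\pi_{\theta^4}(L(z))-\pi_0(L(z))&\le2n\theta^4w(z')\le\theta|f_0(z')|\le\theta\,\pi_\theta(L_0(z))\\
&\le\theta\prod_{j<n}\bigl(\sigma_j(L'(z))+\theta\bigr)\le\pi_\theta(L'(z))-\pi_0(L'(z)).
\end{align*}
The two terms $\pi_0$ are equal. Multiplying the pencils by $4$ and removing the factor $E'$ gives (ii).
\end{proof}

\section{Restoring the structure}\label{sec:struct}

For a system with $E=I$ and $D+D^\h=I$, let $F=A-BC$ and
\[
\Ric(X):=F^\h X+XF+XBB^\h X+C^\h C .
\]
By a Schur complement, the system is pH if and only if $\Ric(I)\le0$. The strict bounded real lemma \cite{PetAJ91} states that, if $\Ric(I)<0$, then $\Ric(X)=0$ has a solution $0\le X\le I$ for which $F+BB^\h X$ is stable. Apply it to $A-tI$ and let $t\downarrow0$ along a subsequence. For every pH system we obtain a solution $0\le X\le I$ such that $T:=F+BB^\h X$ has its spectrum in the closed left half plane. Then
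\begin{equation}\label{shear}
Z^{-1}\Ham Z=\bmat{T&BB^\h\\0&-T^\h},\qquad Z:=\bmat{I&0\\X&I}.
\end{equation}
The matrix $Z$ is symplectic and $\cond Z\le3$. For a normalized system, $\|T\|\le3$ and $\|\Ham\|\le3$.

We also need an inertia formula. If $A$ is stable, then $\J(\diag(A,-A^\h)-\imath\omega I)$ has $n$ positive and $n$ negative eigenvalues. Border it by $\J\Xi$ and $-I_m$ and compare the two Schur complements. With $n_\pm$ counting positive and negative eigenvalues, this gives
\begin{equation}\label{inertia}
n_+\bigl(\J(\Ham-\imath\omega I)\bigr)=n+n_-(\Phi(\imath\omega)).
\end{equation}
The left-hand side is invariant under symplectic similarity.

\subsection{Restoring the zero blocks}

The following is a form, for $E=I$, of the restoration step in \cite{MehV21}.

\begin{lemma}\label{lem:block}
Let $K\ge2$, and let $A$ be stable with $\|A\|\le K$ and $\rho(A)\ge1/K$. Let $\delta=\|\Delta\|$ be at most a suitable fixed negative power of $K$. Then
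\[
S^{-1}\bigl(\diag(A,-A^\h)+\Delta\bigr)S=\diag(A_1,-A_2^\h)
\]
with $\|S-I\|,\|A_i-A\|\le K^{O(1)}\delta$, where the $A_i$ are stable and $\rho(A_i)\ge1/(2K)$. If $\Delta$ is Hamiltonian, then $S$ can be chosen symplectic, and $A_1=A_2$.
\end{lemma}
\begin{proof}
Integrate the resolvent around the left half disc of radius $2K$. This shows that the stable spectral projector of the perturbed matrix is within $O(K^3\delta)$ of $\diag(I,0)$. Its range and kernel are thus spanned by the two block columns of
\[
S=\bmat{I&Y_2\\Y_1&I}\bmat{I&0\\0&(I-Y_1Y_2)^{-1}},\qquad\|Y_i\|\lesssim K^3\delta .
\]
The bounds follow. In the Hamiltonian case both subspaces are Lagrangian. Hence $Y_1$ and $Y_2$ are Hermitian and $S$ is symplectic.
\end{proof}

For Hamiltonian $\Delta$ it follows from \eqref{ham} that
\begin{equation}\label{restore}
S^{-1}\bigl(\Ham(A,B,C)+\Delta\bigr)S=\Ham(A_1,B_1,C_1),\qquad\bmat{B_1\\C_1^\h}=S^{-1}\Xi .
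\end{equation}

\subsection{Restoring the symmetry}

An unstructured perturbation with a symmetric spectrum can be made Hamiltonian, provided that a term of rank one moves all eigenvalues well away from the imaginary axis.

\begin{lemma}\label{lem:sym}
Let $K\ge2$ and $H=H_0-\xi\xi^\h\J$, where $H_0$ is Hamiltonian of order $2n$, $\xi\in\Cx^{2n}$, $\|H_0\|,\|\xi\|\le K$ and $\rho(H_0)\ge1/K$. Let $\delta=\|\Delta\|$ be at most a suitable fixed negative power of $nK$, and suppose that $p=\chi_{H+\Delta}$ is symmetric. Then there is a Hamiltonian matrix $\tilde H$ with
\[
\chi_{\tilde H}=p,\qquad\|\tilde H-H\|\le(nK)^{O(1)}\delta .
\]
If $p$ is admissible, then $n_+(\J(\tilde H-\imath\omega I))=n$ for all real $\omega$.
\end{lemma}
\begin{proof}
The stable spectral projector $P$ of $H_0$ has norm $O(K^2)$. Let $U$ be an orthonormal basis of its range. The matrix $[\,U,\ (I-P)\J U\,]$ is symplectic, has condition number $K^{O(1)}$, and transforms $H_0$ to $\diag(A,-A^\h)$ with $A=U^\h H_0U$. So we may assume that $H=\Ham(A,b,c)$ belongs to a system with one port, where $A$ is as in Lemma~\ref{lem:block} and $\|b\|,\|c\|\le K^{O(1)}$.

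By that lemma, $H+\Delta$ is similar to
\[
\diag(A_1,-A_2^\h)-\bmat{b_1\\c_2^\h}\bmat{c_1&-b_2^\h},
\]
where $(A_i,b_i,c_i)$ is within $K^{O(1)}\delta$ of $(A,b,c)$. Hence
\[
\psi(s):=\frac{p(s)}{\det(sI-A_1)\det(sI+A_1^\h)}
=g(s)\bigl(1+c_1(sI-A_1)^{-1}b_1-b_2^\h(sI+A_2^\h)^{-1}c_2^\h\bigr),
\]
with $g(s)=\det(sI+A_2^\h)/\det(sI+A_1^\h)$. In the closed left half plane $g$ is analytic and $|g-1|\le nK^{O(1)}\delta$, because $\|(sI+A_1^\h)^{-1}\|\le2K$ there. By Cauchy's formula, $\|g(A_1)-I\|\le nK^{O(1)}\delta$.

The function $(g(s)I-g(A_1))(sI-A_1)^{-1}$ is analytic in the left half plane. So the sum of the principal parts of $\psi$ there is $\psi_-=\tilde c(sI-A_1)^{-1}b_1$, where $\tilde c=c_1g(A_1)$. Since $\psi^\sim=\psi$ and $\psi(\infty)=1$, we get $\psi=1+\psi_-+\psi_-^\sim$. Thus $\psi$ is the Popov function of $(A_1,b_1,\tilde c)$, and $\tilde H=\Ham(A_1,b_1,\tilde c)$ has characteristic polynomial $p$.

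If $p$ is admissible, then $\psi$ does not change sign on the imaginary axis. So $\psi\ge0$ there, and \eqref{inertia} gives the last assertion.
\end{proof}

\subsection{The complete procedure}

At a degenerate spectral zero on the imaginary axis, the hypothesis of Lemma~\ref{lem:sym} can fail. We first enforce it by a perturbation that changes no eigenvalue, and then correct the spectrum on a much smaller scale.

\begin{theorem}\label{thm:main}
There are absolute constants $\alpha,\beta>0$ with the following property. Consider a normalized pH system of order $n$ with any number of ports. Let $p$ be monic and symmetric of degree $2n$, and let $\nu(\Ham,p)\le\eps$, where $\eps>0$.
\begin{enumerate}
\item[\rm(i)] If $\eps\le(2n)^{-\beta}$, then $p=\chi_{\tilde H}$ for a Hamiltonian matrix $\tilde H$ with $\|\tilde H-\Ham\|\le\eps^\alpha$.
\item[\rm(ii)] If $\eps\le(\rho(A)/2n)^\beta$, then the roots of $p$ are the spectral zeros of a system at distance at most $\eps^\alpha$ with the same $E$ and $D$. If $p$ is admissible, this system is passive.
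\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eps_0=\eps^\kappa$ and $\theta=(4\sqrt\eps)^{1/4}$, where $\kappa<1/10$ is a small absolute constant chosen below. We take $\beta$ large in terms of $\kappa$, so that $\eps_0$ is smaller than any required fixed power of $1/(2n)$. In particular $\theta\le\eps_0$. Apply Lemma~\ref{lem:reg}, with $\eps_0$ in place of $\eps$, to the matrix $T$ of \eqref{shear}. Put
\[
H':=\bmat{T'&G\\0&-T'^\h},\qquad G:=BB^\h+\eps_0I .
\]
Then $H'$ is Hamiltonian, $\chi_{H'}=\chi_\Ham$ and $\|H'-Z^{-1}\Ham Z\|\le\eps_0^{1/3}$.

\emph{Step 1: $p$ passes the test for $H'$.} We use the description of $\pi_\eps$ as a maximum in Lemma~\ref{lem:det}(a). Similarity by $Z$ multiplies the norm of a perturbation by at most $3$. A further similarity by $\diag(\sqrt\eps I,I)$ multiplies it by at most $\eps^{-1/2}$ and turns the block $BB^\h$ into $\sqrt\eps BB^\h$, which we count as part of the perturbation. With $z^*=(\bar z_1,-\bar z_2)$ we obtain
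\[
\pi_\eps(\Ham[z])\le\pi_{4\sqrt\eps}(T[z])\,\pi_{4\sqrt\eps}(T[z^*])
\le\pi_{8\theta}(T'[z])\,\pi_{8\theta}(T'[z^*])\le\pi_{8\theta}(H'[z]).
\]
The second inequality is Lemma~\ref{lem:reg}(ii). The third follows by considering block diagonal perturbations of $H'[z]$. As the determinants agree, $\nu(H',p)\le8\theta$. Theorem~\ref{thm:det} now gives $\Delta$ with
\[
\chi_{H'+\Delta}=p,\qquad\|\Delta\|\lesssim n^3\sqrt\theta\log(1/\theta),
\]
and hence $\|\Delta\|\le\eps^{1/20}$.

\emph{Step 2: Lemma~\ref{lem:sym} applies to $H'$.} Let $\xi=[\,0,\ c^\h]^\h$ and $H_0=H'+\xi\xi^\h\J$. With $N=T'-\imath\omega I$ we have
\[
\J(H_0-\imath\omega I)=\bmat{-cc^\h&N^\h\\N&G}.
\]
For $|\omega|>2\|H_0\|$ the inverse has norm $O(1)$. For the remaining $\omega$, Lemma~\ref{lem:reg}(i) gives $|c^\h x|+\|Nx\|\gtrsim\eps_0^3\|x\|$ for all $x$. Since $\eps_0I\le G\le2I$, the matrix $cc^\h+N^\h G^{-1}N$ is at least a constant times $\eps_0^6I$. Block elimination gives $\rho(H_0)\gtrsim\eps_0^8$.

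We apply Lemma~\ref{lem:sym} with $K=\eps_0^{-9}$. It gives a Hamiltonian matrix $H''$ with $\chi_{H''}=p$ and
\[
\|H''-H'\|\le\eps_0^{-O(1)}\eps^{1/20}.
\]
The exponent $O(1)$ does not depend on $\kappa$. We fix $\kappa$ so small that the lemma is applicable and this bound is at most $\eps_0$. Then $\tilde H=ZH''Z^{-1}$ satisfies $\|\tilde H-\Ham\|\le\eps^{\kappa/4}$, which proves (i).

\emph{Step 3: the system.} Under the hypothesis of (ii), $A$ is stable. Apply \eqref{restore} with $K=2/\rho(A)$ and $\Delta=\tilde H-\Ham$. For large $\beta$, the system $(A_1,B_1,C_1)$ has distance at most $K^{O(1)}\eps^{\kappa/4}\le\eps^{\kappa/8}$, and $A_1$ is stable. Its Hamiltonian matrix is symplectically similar to $H''$. If $p$ is admissible, then Lemma~\ref{lem:sym} and \eqref{inertia} show that its Popov function has no negative eigenvalue on the imaginary axis. The theorem follows with $\alpha=\kappa/8$.
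\end{proof}

\begin{remark}{\rm
For $m=1$, Lemma~\ref{lem:sym} applies directly with $H_0=\diag(A,-A^\h)$. The distance in (ii) is then at most $(2n/\rho(A))^{O(1)}\sqrt\eps\log(1/\eps)$.}
\end{remark}

\subsection{Restoring the port-Hamiltonian form}

\begin{theorem}\label{thm:margin}
There is an absolute constant $\beta'$ with the following property. Consider a normalized pH system with $\mu:=\min\{\rho(A),\rho(\Ham)\}>0$. Let $p$ be monic and symmetric of degree $2n$, and let $\nu(\Ham,p)\le\eps$, where $0<\eps\le(\mu/2n)^{\beta'}$. Then the roots of $p$ are the spectral zeros of a pH system with the same $E$ and $D$ at distance at most
\[
(2n/\mu)^{O(1)}\sqrt\eps\,\log(1/\eps).
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:det}, then Lemma~\ref{lem:sym} with $\xi=0$, and then \eqref{restore}. This gives a system with the required spectral zeros at a distance $\delta$ of the stated size. Let $\tilde\Ric$ be its Riccati map.

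By \eqref{shear}, $T$ is stable and $\rho(T)\ge\mu/3$. By Parseval's formula, the solution $P$ of $T^\h P+PT=-I$ satisfies $\|P\|\lesssim\mu^{-2}$. If $t$ is a small constant multiple of $\mu^4$, then $\|X+tP\|\le2$ and
\[
\Ric(X+tP)=-tI+t^2PBB^\h P\le-\tfrac t2I .
\]
The map $\Ric$ is matrix convex and $\Ric(I)\le0$. So $\hat X=(1-\vartheta)I+\vartheta(X+tP)$ satisfies $\Ric(\hat X)\le-\frac12\vartheta tI$ for $0\le\vartheta\le1$. Since $\|\tilde\Ric(\hat X)-\Ric(\hat X)\|\lesssim\delta$, we get $\tilde\Ric(\hat X)\le0$ for some $\vartheta\lesssim\delta/t$, which is small when $\beta'$ is large. The state transformation $\hat X^{1/2}=I+O(\vartheta)$ then produces a pH system with the same spectral zeros.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The square root is needed}\label{sec:sharp}

Let $J_k$ be the nilpotent Jordan block of order $k\geq2$, and put
\[
n=2k,\qquad N=\diag(J_k,J_k),\qquad\eps=2^{-k},\qquad p(s)=s^{2k}+\tfrac12\eps s^{k-1}.
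\]
Perturbing the corner entry shows that $\pi_\eps(sI-J_k)\ge|s|^k+\eps$. Moreover $\frac12\eps|s|^{k-1}\le2\eps|s|^k+\eps^2$, as one sees by distinguishing $|s|\ge\frac12$ from $|s|<\frac12$. Hence $\nu(N,p)\le\eps$.

If $\chi_{N+\Delta}=p$, then Newton's identities give $|\tr(N+\Delta)^{k+1}|=(k+1)\eps/2$. Since $N^k=0$, this trace has no terms of order $0$ or $1$ in $\Delta$. It is therefore $O(k^3\|\Delta\|^2)$ when $\|\Delta\|\le1/k$. We conclude that $\|\Delta\|\gtrsim\sqrt\eps/n$. So the exponent $1/2$ in Theorem~\ref{thm:det} cannot be increased, even at the cost of a higher power of $n$.

The same is true for Theorem~\ref{thm:margin}. Take $A=(N-2I)/3$ and $B=C=0$, so that $\mu\ge1/3$, and let $p_1(s)=3^{-n}p(3s+2)$. The roots of $p_1$ lie in the open left half plane, and $\nu(\Ham,p_1p_1^\sim)\le\eps$. By Lemma~\ref{lem:block}, a matrix with characteristic polynomial $p_1p_1^\sim$ at a small distance $\delta$ from $\Ham$ yields $A_1=A+O(\delta)$ with $\chi_{A_1}=p_1$. Hence $\delta\gtrsim\sqrt\eps/n$.

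\subsection{The port-Hamiltonian form needs a margin}

Let $h$ be half the sum of the absolute real parts of the $2n$ spectral zeros. For every pH system with $E=I$ and $D+D^\h=I$, formula \eqref{shear} and $X\le I$ give
\begin{equation}\label{trace}
h=-\Re\tr T\ge-\Re\tr(A-BC+BB^\h).
\end{equation}
The right-hand side is a smooth function of the data. The left-hand side can drop by the order of the forward error.

\begin{theorem}\label{thm:counter}
Let $n$ be odd and $0<\eps\le4^{-n}$. There is a normalized, controllable, observable and strictly passive pH system with $m=1$ and $\rho(A)\ge1/(4n^2)$ that has the following property. After a change of $C$ of norm at most $\eps$ the system is still strictly passive, but every pH descriptor system of the same size with the new spectral zeros has distance
\[
\gtrsim\ n^{-2}\eps^{1/(2n)}
\]
from the original system.
\end{theorem}
\begin{proof}
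We normalize the time scale at the end. Let $S$ be the lower shift matrix, and put
\[
A=-(I+S)(I-S)^{-1},\qquad l=\sqrt2\,[1,\dots,1].
\]
Then $A+A^\h=-l^\h l$, $\|A\|\le2n$ and $\chi_A=(s+1)^n$. In particular $(A,l)$ is observable. From $(sI-A)^{-1}=(I-S)((s+1)I-(s-1)S)^{-1}$ we get $\rho(A)\ge1/(2n)$. For $0<\tau\le1/2$ let
\[
\Phi_\tau(s)=\frac1{1+\tau^{2n}}\Bigl(\Bigl(\frac{s^2}{s^2-1}\Bigr)^n+\tau^{2n}\Bigr).
\]
On the imaginary axis $0<\Phi_\tau\le1$.

Take $\tau=\eps^{1/(2n)}$. Choose $B$ so that the eigenvalues of $A-Bl$ are the $n$ zeros of $\Phi_\tau$ in the left half plane, and set $C=B^\h+l$ and $D=1/2$. Then $2\mathcal W=[\,l,1\,]^\h[\,l,1\,]\ge0$. The Popov function is $w^\sim w$ with $w=1+l(sI-A)^{-1}B$, so it equals $\Phi_\tau$. It has a pole of order $n$ at $-1$, so the system is controllable and observable. Since $A-BC+BB^\h=A-Bl$, equality holds in \eqref{trace}. Furthermore,
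\[
\|B\|^2+\Re(lB)=\Re(CB)=\frac1{2\pi}\int_{\mathbb R}(\Phi_\tau(\imath\omega)-1)\,d\omega\le0,
\]
which gives $\|B\|,\|C\|\le\|l\|=\sqrt{2n}$.

Let $\tilde\tau=\tau/(4n)$, and multiply $C$ by $(1+\tau^{2n})/(1+\tilde\tau^{2n})\in[1,1+\eps]$. The Popov function becomes $\Phi_{\tilde\tau}$, so the system stays strictly passive. The zeros of $\Phi_\tau$ satisfy $s^2=\tau^2\zeta/(\tau^2\zeta-1)$ with $\zeta^n=-1$. The choice $\zeta=-1$ shows that $h\ge\tau/\sqrt{1+\tau^2}\ge0.8\tau$ before the change. After the change, $h\le n\tilde\tau/\sqrt{1-\tilde\tau^2}\le0.3\tau$.

Now divide $A$ by $2n$, and $B$ and $C$ by $\sqrt{2n}$. The original system becomes normalized, and the drop in $h$ is at least $\tau/(4n)$. Consider a pH descriptor system with the new spectral zeros at a small distance $\eta$. Rescaling it to $E=I$ and $D+D^\h=1$ leaves it pH and at distance $O(\eta)$. For this system the right-hand side of \eqref{trace} differs from its original value by $O(n\eta)$. Hence $n\eta\gtrsim\tau/n$.
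\end{proof}

\begin{remark}{\rm
Replacing $A$ by $A-tI$ with a sufficiently small $t>0$ gives the same lower bound for a system with $\mathcal W>0$, with a perturbation of size at most $2\eps$. The perturbation of \eqref{even} is even and already has the right zero blocks. The example does not contradict the estimates in \cite{MehV21}, which concern the block structure. It shows that they cannot be extended to include $\mathcal W\ge0$ with a growth factor that is polynomial in $n$ and $1/\rho(A)$.}
\end{remark}

\section{Concluding remarks}\label{sec:concl}

For a normalized pH system and an admissible list, the test \eqref{test} determines the backward error among passive systems up to a fixed power, once its level is below a fixed power of $\rho(A)/(2n)$. No separation of the spectral zeros from each other or from the imaginary axis is required. The backward error among pH systems behaves differently. It obeys a sharp square-root bound in the presence of a passivity margin, and without one it can be as large as the forward error, up to a factor polynomial in $n$.

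The exponent $\alpha$ in Theorem~\ref{thm:main} is small, and we have not optimized it. By Section~\ref{sec:sharp} it cannot exceed $1/2$. Our proofs establish existence, and we have not analyzed them as algorithms. Real perturbations of real systems, prescribed Jordan structures, and structured bounds for singular $E$ or $D+D^\h$ are not covered.

\end{document}
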